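# The limits of dimension reduction for regression under strong losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the regression function have the form $r=g\circ h$, where $g$ is $\beta$-Hölder and $h$ belongs to a known class $\mathscr H$ of maps reducing the dimension from $p$ to $\ell<p$. Paris (2014) obtained the $\ell$-dimensional rate in $\mathbb L^2$ under an entropy condition on $\mathscr H$. We determine how far the loss can be strengthened. The maps in $\mathscr H$ are taken to be uniformly nondegenerate $\alpha$-Hölder submersions with $\alpha>\beta\ge1$, the design density is known and bounded above and below, and the loss is measured on an interior cube. For every $q\in[2,\infty]$ we find the exact exponent of the minimax $\mathbb L^q$ risk for the worst class of given entropy. The $\ell$-dimensional rate survives, up to logarithms, exactly when $q$ does not exceed an explicit finite threshold. For large $q$ it can fail by a power of $n$ even if $\mathscr H$ consists of two maps. We also obtain the sup-norm rate, up to constants, for the class of all such submersions, and an estimate that adapts to the reduced dimension.

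**Index Terms** – Regression estimation, dimension reduction, composite functions, minimax lower bounds, sup-norm loss.

**AMS Classification** – 62G08, 62C20.

## 1 Introduction

Regression analysis seeks to predict a real response $Y$ from a predictor $X$ with values in $\mathscr X\subset\mathbb R^p$. Given $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, the object to be recovered is

$$r(x):=\mathbb E(Y|X=x).\tag{1.1}$$

Once a class $\mathscr D$ of distributions and an $\mathbb L^q$ norm have been chosen, the difficulty of the problem is measured by the minimax risk

$$\mathfrak R_{n,q}:=\inf_{\hat r}\sup_{P\in\mathscr D}\big(\mathbb E\|\hat r-r\|_q^2\big)^{1/2}.\tag{1.2}$$

For $\beta$-Hölder functions and a regular design, this risk has order $n^{-\beta/(2\beta+p)}$ for every finite $q$, and only a logarithm is lost at $q=\infty$ (Stone, 1982). The rate thus deteriorates with the dimension but is insensitive to the loss.

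To escape the dependence on $p$, Paris (2014) assumes that $r$ belongs to

$$\mathscr G\circ\mathscr H:=\{g\circ h:\ g\in\mathscr G,\ h\in\mathscr H\},\tag{1.3}$$

where $\mathscr G$ is a $\beta$-Hölder ball and the range of each $h\in\mathscr H$ spans at most $\ell$ dimensions. Suppose that $\beta\ge1$, that $\beta>\ell/2$, and that $\mathscr H$ has entropy $O(\varepsilon^{-s})$ with $s\le\ell/\beta$. His Theorem 3.1 then gives the rate $n^{-\beta/(2\beta+\ell)}$ in $\mathbb L^2$, up to a logarithm, and his Theorem 4.3 adapts to the smallest admissible $\ell$ under further conditions. Other results on compositions in quadratic loss can be found in Baraud and Birgé (2014), Schmidt-Hieber (2020) and Nagler and Langer (2026).

We ask whether this reduction of dimension is also insensitive to the loss. Two cases have been studied. When $h$ is linear the answer is positive (Goldenshluger and Lepski, 2009), and the known penalties for not knowing $h$ are logarithmic (Serdyukova, 2026). The closest work to ours is that of Juditsky, Lepski and Tsybakov (2009), who consider the sup-norm in Gaussian white noise when $h$ ranges over a whole ball of real-valued $\alpha$-Hölder functions. They prove a lower bound involving the dimension $1+(p-1)/\alpha$ and attain it for smoothness indices at most $2$, without any rank condition.

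In this article, $\mathscr H$ consists of $\alpha$-Hölder submersions, with arbitrary $\alpha>\beta\ge1$ and arbitrary $\ell$. Put

$$D:=\ell+\frac{p-\ell}{\alpha}$$

and, for $0\le s\le p/\alpha$ and $2\le q\le\infty$,

$$\theta(\ell,s,q):=\min\left\{\frac{\beta}{2\beta+\ell},\ \frac1{2+s},\ \frac{\beta+(D-s)/q}{2\beta+D},\ \frac{\alpha+(p-\alpha s)/q}{2\alpha+p}\right\}.\tag{1.4}$$

Under the assumptions of Section 2, we prove that $n^{-\theta}$ is, up to logarithms, the minimax rate for the worst class of entropy exponent $s$. At $q=2$ only the first two terms matter. The last two bring back the ambient dimension when $q$ is large, and they do so already for a class of two maps. At $q=\infty$ the exponent does not depend on $s$. Hence choosing between two known reductions can be as hard, up to logarithms, as knowing only that the reduction is a smooth submersion. For submersions, our sup-norm result extends that of Juditsky, Lepski and Tsybakov to vector-valued maps and to all $\alpha>\beta\geq 1$.

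The dimension $D$ arises as follows. Two $\alpha$-Hölder maps can differ by $\eta$ on a cube of side $\eta^{1/\alpha}$. A link with a bump of width $\eta$ turns this into a difference of height $\eta^\beta$ on a set of volume only $\eta^D$. The harder task is to show that $g_0\circ h_0-g_1\circ h_1$ cannot be more concentrated than such examples suggest. For linear maps, one uses the fact that averages along the fibres of $h_0$ and $h_1$ commute. For curved fibres they do not. We replace commutativity by an iterated commutator of shifts along the two families of fibres. This produces a path which closes up to order $\alpha$ and whose corners, except the first, are well spread out.

Section 2 describes the model. Section 3 states the upper and lower bounds for a given $\ell$, and Section 4 deals with an unknown reduced dimension. Proofs are in Section 5, and two standard tools are collected in the appendices.

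## 2 Definition of the model

Let $\mathscr X:=[-2,2]^p$ and $\mathscr X_0:=[-1,1]^p$. We write $|E|$ for Lebesgue measure, $\|\cdot\|_q$ for the norm of $\mathbb L^q(\mathscr X_0)$ and $\|\cdot\|_{\mathscr X}$ for the supremum norm over $\mathscr X$. The loss is restricted to $\mathscr X_0$ because fibres of $h$ can be arbitrarily short near the boundary, even when $h$ is linear and known.

For $\gamma>0$, let $\lfloor\gamma\rfloor$ be the largest integer strictly less than $\gamma$. For a function on a convex set, put

$$\|f\|_{\mathscr C^\gamma}:=\max_{|m|\le\lfloor\gamma\rfloor}\sup_y\|\partial^mf(y)\|+\max_{|m|=\lfloor\gamma\rfloor}\sup_{y\ne y'}\frac{\|\partial^mf(y)-\partial^mf(y')\|}{\|y-y'\|^{\gamma-\lfloor\gamma\rfloor}}.$$

Throughout, $\alpha>\beta\ge1$ and $R,L,A,\kappa>0$ are fixed. Let $\mathbf B\subset\mathbb R^p$ be the open centred ball of radius $R$, and let $\mathscr G$ be the set of $g:\mathbf B\to\mathbb R$ with $\|g\|_{\mathscr C^\beta}\le L$. For $h:\mathscr X\to\mathbf B$, let $S(h)$ be the linear span of $h(\mathscr X)$.

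**Class $\mathscr S_\ell$ of reductions.** A map $h:\mathscr X\to\mathbf B$ belongs to $\mathscr S_\ell$ if $\|h\|_{\mathscr C^\alpha}\le A$, if $1\le\dim S(h)\le\ell$, and if at every point the differential $\mathrm dh$ has $\dim S(h)$ singular values at least equal to $\kappa$.

**Class $\mathscr D$ of distributions.** Fix $\tau>0$, $B>1$ and a density $\pi$ on $\mathscr X$ bounded away from $0$ and $\infty$. Given $\mathscr H$, let $\mathscr F:=\mathscr G\circ\mathscr H$. The class $\mathscr D$ consists of the distributions for which $X$ has density $\pi$, $r\in\mathscr F$, and

$$\mathbb E\big(e^{\tau|Y|}\,\big|\,X\big)\le B.\tag{2.1}$$

We denote the corresponding risk (1.2) by $\mathfrak R_{n,q}(\mathscr H)$. The moment condition is the conditional version of the one used by Paris. Estimates may depend on $\pi$, $\mathscr H$ and the fixed constants, and we make no claim of computational efficiency.

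The letters $c,C$ denote positive constants that do not depend on $n$, $q$ or $P$. All bounds are stated for $n$ large enough.

## 3 Non adaptive case

Fix $\ell\in\{1,\dots,p\}$. Let $H_\infty(\varepsilon,\mathscr H)$ be the logarithm of the $\varepsilon$-covering number of $\mathscr H$ for $\|\cdot\|_{\mathscr X}$. We use the condition

$$H_\infty(\varepsilon,\mathscr H)\le C\varepsilon^{-s}\ln(e/\varepsilon),\qquad0<\varepsilon\le1.\tag{3.1}$$

Finite classes, and the parametric classes of Example 3.2 in Paris (2014), satisfy it with $s=0$. Every subset of $\mathscr S_\ell$ satisfies it with $s=p/\alpha$, since a Hölder ball has entropy $O(\varepsilon^{-p/\alpha})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

We begin with the upper bound.

**Theorem 3.1.** *Let $\mathscr H\subset\mathscr S_\ell$ satisfy (3.1) with $0\le s\le p/\alpha$. There is an estimate $\hat f\in\mathscr F$ such that, for all $q\in[2,\infty]$,*

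$$\sup_{P\in\mathscr D}\big(\mathbb E\|\hat f-r\|_q^2\big)^{1/2}\le C(\ln n)^3\,n^{-\theta(\ell,s,q)}.$$

*For $q=\infty$, the right-hand side may be replaced by $C(\ln n/n)^{\theta(\ell,s,\infty)}$.*

The next theorem shows that the exponent cannot be improved. Here and below, "$\kappa$ small" means that $\kappa$ is below a positive constant depending only on $p,\alpha,A$ and $R$.

**Theorem 3.2.** *Suppose that $\ell<p$ and that $\kappa$ is small.*

*(i) For each $s\in(0,p/\alpha]$ there is a class $\mathscr H\subset\mathscr S_\ell$ with $H_\infty(\varepsilon,\mathscr H)\le C\varepsilon^{-s}$ such that, for all $q\in[2,\infty]$,*

$$\mathfrak R_{n,q}(\mathscr H)\ge c\,n^{-\theta(\ell,s,q)}\qquad\text{and}\qquad\mathfrak R_{n,\infty}(\mathscr H)\ge c\,(\ln n/n)^{\theta(\ell,s,\infty)}.$$

*(ii) There are two maps $h_0,h_1\in\mathscr S_\ell$ such that, for all $q\in[2,\infty]$,*

$$\mathfrak R_{n,q}(\{h_0,h_1\})\ge c\,(\ln n)^{2-2\beta}\,n^{-\theta(\ell,0,q)}.$$

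*These classes depend neither on $n$ nor on $q$.*

Part (ii) should be compared with the case of a single map $h\in\mathscr S_\ell$, for which

$$\mathfrak R_{n,\infty}(\{h\})\le C(\ln n/n)^{\beta/(2\beta+\ell)}\tag{3.2}$$

(see Section 5.4). The polynomial loss is therefore caused by one unknown bit. Note also that $H_\infty$ dominates the entropy used by Paris. His entropy condition thus holds for the class in (ii), and for the class in (i) when $s\le\ell/\beta$.

Comparing the terms of (1.4) gives the following consequence of the two theorems.

**Corollary 3.3.** *Suppose that $\ell<p$ and that $\kappa$ is small.*

*(i) Let $0\le s\le\min(\ell/\beta,p/\alpha)$ and*

$$q^*:=\Big(2+\frac\ell\beta\Big)\min\left\{\frac{D-s}{D-\ell},\ \frac{p/\alpha-s}{p/\alpha-\ell/\beta}\right\},$$

*where the second ratio is omitted if $p/\alpha\le\ell/\beta$. If $2\le q\le q^*$, every $\mathscr H\subset\mathscr S_\ell$ satisfying (3.1) has risk at most $C(\ln n)^3n^{-\beta/(2\beta+\ell)}$. If $q>q^*$, some such class has a risk that is larger by a power of $n$.*

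*(ii) For $2\le q\le\infty$, the risk $\mathfrak R_{n,q}(\mathscr S_\ell)$ equals $n^{-\theta(\ell,p/\alpha,q)}$ up to logarithmic factors. Moreover,*

$$\mathfrak R_{n,\infty}(\mathscr S_\ell)\asymp\Big(\frac{\ln n}n\Big)^{\beta/(2\beta+D)}+\Big(\frac{\ln n}n\Big)^{\alpha/(2\alpha+p)}.$$

**Example 3.4.** Take $\ell=\beta=1$, $\alpha=2$, $p=9$ and the two maps of Theorem 3.2. Then $q^*=15/4$. The exponent is $1/3$ in $\mathbb L^2$ and $\mathbb L^3$, but $9/28$ in $\mathbb L^4$ and $1/7$ in $\mathbb L^\infty$.

The rank condition cannot be dropped from Theorem 3.1. Let $h(x)$ be a small multiple of $(\|x\|^2,0,\dots,0)$. A link with a bump of width $t$ at the origin gives a function of height $t^\beta$ supported on a volume of order $t^{p/2}$. By Lemma B.1, the sup-norm risk is at least $c\,n^{-\beta/(2\beta+p/2)}$. For $p\ge3$ and large $\alpha$, this exceeds the bound of Theorem 3.1.

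## 4 Dimension adaptivity

Now let $\mathscr H\subset\mathscr S_p$, and put $\mathscr H_\ell:=\mathscr H\cap\mathscr S_\ell$ and $\mathscr F_\ell:=\mathscr G\circ\mathscr H_\ell$. Following Paris, the *reduced dimension* of $P\in\mathscr D$ is

$$d:=\min\{\ell:r\in\mathscr F_\ell\}.$$

The rates of Section 3 can be reached without knowing $d$. No separation between $r$ and $\mathscr F_{d-1}$ is needed, and neither is the condition $\beta>p/2$.

**Theorem 4.1.** *Suppose that each nonempty $\mathscr H_\ell$ satisfies (3.1) with an exponent $s_\ell\in[0,p/\alpha]$. There is an estimate $\hat f$ such that, for all $P\in\mathscr D$ and $q\in[2,\infty]$,*

$$\big(\mathbb E\|\hat f-r\|_q^2\big)^{1/2}\le C(\ln n)^3\,n^{-\theta(d,s_d,q)}.$$

*For $q=\infty$, the right-hand side may be replaced by $C(\ln n/n)^{\theta(d,s_d,\infty)}$.*

For a particular class, however, not knowing $d$ may cost a power of $n$.

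**Theorem 4.2.** *Suppose that $p-\ell>\alpha$ and that $\kappa$ is small. There is a class $\mathscr H\subset\mathscr S_p$ of two maps for which $d\in\{\ell,\ell+1\}$ and the following statements hold.*

*(i) An estimate that is given $d$ has sup-norm risk at most $C(\ln n/n)^{\beta/(2\beta+d)}$.*

*(ii) For all $q\in[2,\infty]$, we have $\mathfrak R_{n,q}(\mathscr H)\ge c\,n^{-(\beta+D/q)/(2\beta+D)}$. This exceeds both rates in (i) by a power of $n$ as soon as*

$$q>\Big(2+\frac{\ell+1}\beta\Big)\frac D{D-\ell-1}.$$

## 5 Proofs

### 5.1 Proof of Theorem 3.1

Put $k:=\lfloor\alpha\rfloor$ and $\nu:=\ln n/n$. Let $B(x,t)$ be the Euclidean ball with centre $x$ and radius $t$. The *grid* is the set $\mathscr X_0\cap n^{-1}\mathbb Z^p$.

Fix a smooth function $\phi$ supported in $B(0,1)$, with integral $1$ and vanishing moments of orders $1,\dots,2k$. Set

$$\phi_t:=t^{-p}\phi(\cdot/t),\qquad\psi_t:=\phi_{t/2}-\phi_t.$$

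For $K\in\{\phi_t,\psi_t\}$ and $t\le1$, write $Kf(x):=\int K(y-x)f(y)\,\mathrm dy$. The kernel $\psi_t$ annihilates polynomials of degree at most $2k$. The members of $\mathscr F$ have bounded $\mathscr C^\beta$ norms, so that

$$\|\phi_tf-f\|_\infty\le Ct^\beta,\qquad f\in\mathscr F,\tag{5.1}$$

and $Kf$ is $C$-Lipschitz on $\mathscr X_0$.

We call a function $w$ on $\mathscr X$ a *weight of volume $V$* if $\int|w|\le C$ and $\sup|w|\le C/V$. Split the sample into two halves, and let $\hat w$ be the average of $Y_iw(X_i)/\pi(X_i)$ over one of them. By Appendix A, for $0<\lambda\le1\le M$,

$$\mathbb P\Big(\Big|\hat w-\int wr\Big|>M\lambda\Big)\le2\exp(-cMn\lambda^2V).\tag{5.2}$$

**Lemma 5.1.** *Let $t\le1$, and let $u,v:B(x,t)\to\mathbf B$ have $\mathscr C^\alpha$ norms at most $C$ and satisfy $\sup\|u-v\|\le\eta$. Then, for all $g\in\mathscr G$,*

$$|\psi_t(g\circ u-g\circ v)(x)|\le C(\eta t^{\beta-1}+t^\alpha).$$

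**Proof** – If $\beta=1$, this follows from the Lipschitz property of $g$. If $\beta>1$, write

$$g\circ u-g\circ v=\langle u-v,G\rangle,\qquad G:=\int_0^1\nabla g\big(v+z(u-v)\big)\,\mathrm dz.$$

Then $\|G\|_{\mathscr C^{\beta-1}}\le C$. Let $T_1$ and $T_2$ be the Taylor polynomials at $x$ of $u-v$ and $G$, of degrees $k$ and $\lfloor\beta-1\rfloor$. On $B(x,t)$ we have

$$|\langle u-v,G\rangle-\langle T_1,T_2\rangle|\le\|u-v\|\,\|G-T_2\|+\|u-v-T_1\|\,\|T_2\|\le C(\eta t^{\beta-1}+t^\alpha).$$

Since $\psi_t$ annihilates $\langle T_1,T_2\rangle$, the result follows. □

The next lemma provides shifts along the fibres of a reduction.

**Lemma 5.2.** *There is $\rho_0>0$ with the following property. For every $h\in\mathscr S_\ell$ and $x\in\mathscr X_0$, there is a map $(y,a)\mapsto U_a(y)\in\mathscr X$, defined for $y\in B(x,\rho_0)$ and $a\in\mathbb R^{p-\ell}$ with $\|a\|<\rho_0$, whose $\mathscr C^\alpha$ norm is at most $C$ and which satisfies*

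$$h\circ U_a=h,\qquad U_0=\mathrm{id},\qquad U_{-a}\circ U_a=\mathrm{id}$$

*wherever these are defined. The differential of $a\mapsto U_a(x)$ at $0$ is an isometric embedding.*

**Proof** – Let $m:=\dim S(h)\le\ell$, and identify $S(h)$ isometrically with $\mathbb R^m$. Let $\Pi:\mathbb R^p\to\mathbb R^{p-m}$ be the orthogonal projection onto $\ker\mathrm dh(x)$, written in an orthonormal basis. The map $\Phi:=(h,\Pi)$ satisfies $\|\mathrm d\Phi(x)^{-1}\|\le\max(1,1/\kappa)$.

As $\alpha>1$, the inverse function theorem gives a local inverse of $\Phi$ with $\mathscr C^\alpha$ norm at most $C$, on a ball about $\Phi(x)$ whose radius does not depend on $h$ or $x$. Define

$$U_a(y):=\Phi^{-1}\big(\Phi(y)+(0,a)\big),$$

where $a$ occupies the last $p-\ell$ coordinates. The three identities are immediate. The vector $v=\mathrm d\Phi(x)^{-1}(0,a)$ lies in $\ker\mathrm dh(x)$, so $\|v\|=\|\Pi v\|=\|a\|$. □

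**Lemma 5.3.** *Let $W(y,a)\in\mathscr X$ be continuously differentiable for $y\in B(x,t)$ and $a\in\mathbb R^{p-\ell}$ with $\|a\|<\rho$. Suppose that, in operator norm, $\partial_yW$ stays within $1/4$ of the identity and $\partial_aW$ stays within $1/4$ of a fixed isometric embedding. Let $a$ be uniform on its ball, and let $K\in\{\phi_t,\psi_t\}$. Then there is a weight $w$ of volume $t^\ell\rho^{p-\ell}$ such that, for all continuous $f$,*

$$\mathbb E_a\,K\big(f\circ W(\cdot,a)\big)(x)=\int wf.$$

**Proof** – For fixed $a$, the map $W(\cdot,a)$ is injective with Jacobian at least $(3/4)^p$. It therefore sends $K(y-x)\,\mathrm dy$ to a signed measure with a density $w_a$. This density has $\mathbb L^1$ norm at most $C$, is bounded by $Ct^{-p}$, and vanishes outside $B(W(x,a),2t)$.

Since $\|W(x,a)-W(x,a')\|\ge\frac34\|a-a'\|$, this ball contains a given point with probability at most $C(t/\rho)^{p-\ell}$. Take $w:=\mathbb E_aw_a$. □

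We come to the main step. Closed paths that alternate between two families of fibres are classical in approximation theory (Marshall and O'Farrell, 1983), as are iterated commutators of flows in sub-Riemannian geometry (Nagel, Stein and Wainger, 1985). We combine the two ideas, using random step sizes.

**Lemma 5.4.** *There is $\rho_1>0$ with the following property. Given $x\in\mathscr X_0$, $0<t\le\rho\le\rho_1$ and $h_0',h_1'\in\mathscr S_\ell$, there is a weight $w$ of volume $t^\ell\rho^{p-\ell}$ such that*

$$\Big|\psi_tf(x)-\int wf\Big|\le C(\rho^\alpha t^{\beta-1}+t^\alpha)$$

*for every $f=g_0\circ h_0-g_1\circ h_1$ with $g_i\in\mathscr G$ and $h_i\in\mathscr S_\ell$, provided that all partial derivatives at $x$ of order at most $k$ of the coordinates of $h_i-h_i'$ are bounded by $\rho^\alpha$.*

**Proof** – Let $U^0$ and $U^1$ be the shifts attached to $(h_0',x)$ and $(h_1',x)$. Let $a_0,\dots,a_k$ be independent and uniform on the ball of radius $\rho$ in $\mathbb R^{p-\ell}$. Define lists of moves by

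$$\Gamma_0:=(U^0_{a_0}),\qquad\Gamma_i:=\big(\Gamma_{i-1},\,U^1_{a_i},\,\Gamma_{i-1}^{-1},\,U^1_{-a_i}\big),\quad1\le i\le k,$$

where $\Gamma^{-1}$ is the list $\Gamma$ reversed, with every parameter negated.

Executing $\Gamma_k$ from left to right, starting at $y\in B(x,t)$, produces points $y_0=y,y_1,\dots,y_m$, where $m$ depends only on $k$. If $\rho_1$ is small, these points are well defined and lie in $B(x,C\rho)$. As functions of $(y,a_0,\dots,a_k)$, they have $\mathscr C^\alpha$ norms at most $C$. For $i=0,1$, let $J_i$ be the set of $j$ such that the move from $y_{j-1}$ to $y_j$ uses $U^i$.

*The path almost closes.* If $a_i=0$, then $\Gamma_i$ acts as the identity, and hence so do $\Gamma_{i+1},\dots,\Gamma_k$. Thus $y_m-y$ vanishes whenever one of the $k+1$ parameters vanishes. A partial derivative of order at most $k$ in the parameters involves at most $k$ of them, so it vanishes at the origin. Taylor's formula gives

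$$\|y_m-y\|\le C\rho^\alpha.\tag{5.3}$$

*The corners are spread out.* Give $y_j$ a label in $\mathbb Z^{k+1}$, whose entry $i$ is the number of moves with parameter $a_i$ minus the number with parameter $-a_i$ among the first $j$ moves. The third part of $\Gamma_i$ visits the labels of its first part in reverse order, with entry $i$ changed from $0$ to $1$. By induction, the labels of the points $y_{j-1},y_j$, $j\in J_0$, run through $\{0,1\}^{k+1}$ exactly once. Call these points the corners. The corner with label $0$ is $y_0$.

Every other corner has some entry $i$ equal to $1$. By the chain rule, at $(x,0,\dots,0)$ its differential in $y$ is the identity and its differential in $a_i$ is an isometric embedding. For small $\rho_1$, Lemma 5.3 therefore applies to this corner, conditionally on the other parameters. Summing over the corners, we obtain a weight $w$ of volume $t^\ell\rho^{p-\ell}$, independent of $f$, such that

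$$\mathbb E_a\,\psi_t\Big(y\mapsto\sum_{j\in J_0}\big[f(y_{j-1})-f(y_j)\big]\Big)(x)=\psi_tf(x)-\int wf.\tag{5.4}$$

*The alternating sum is small.* Let $F_i:=g_i\circ h_i$. Telescoping $F_1$ along the whole path yields

$$\sum_{j\in J_0}\big[f(y_{j-1})-f(y_j)\big]=\sum_{i=0}^1\sum_{j\in J_i}\big[F_i(y_{j-1})-F_i(y_j)\big]+\big[F_1(y_m)-F_1(y_0)\big].$$

A move in $J_i$ preserves $h_i'$, and Taylor's formula gives $\|h_i-h_i'\|\le C\rho^\alpha$ on $B(x,C\rho)$. Hence $\|h_i(y_{j-1})-h_i(y_j)\|\le C\rho^\alpha$ for $j\in J_i$. By (5.3), we also have $\|h_1(y_m)-h_1(y_0)\|\le C\rho^\alpha$.

Lemma 5.1 thus applies, with $\eta=C\rho^\alpha$, to each bracket on the right-hand side as a function of $y$. Together with (5.4), this proves the lemma. □

We decrease $\rho_1<1$ if necessary, so that Lemma 5.3 also applies to $W(y,a)=U_a(y)$ for $t,\rho\le\rho_1$.

A *level* is a number $\lambda=2^{-\alpha j}$, $j\in\mathbb N$, lying in $[1/n,\rho_1^{\alpha^2}]$. To each level we attach the following *blocks*, each consisting of a kernel $K$, a precision $\eta$ and a volume $V$.

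| Block | $K$ | $t$ | $\eta$ | $V$ |
|---|---|---|---|---|
| coarse | $\phi_t$ | $\lambda^{1/\alpha}$ | $\lambda$ | $\lambda^{p/\alpha}$ |
| detail | $\psi_t$ | a power of $2$ in $[\lambda^{1/\beta},\lambda^{1/\alpha}]$ | $\lambda t^{1-\beta}$ | $t^\ell\eta^{(p-\ell)/\alpha}$ |

There are $O(\ln n)$ levels and $O(\ln n)$ blocks per level. The kernels of a level telescope, so (5.1) gives

$$\Big\|f-\sum_{K\text{ of level }\lambda}Kf\Big\|_\infty\le C\lambda,\qquad f\in\mathscr F.\tag{5.5}$$

A block is *resolved* if $\lambda^2V\ge\nu$. Resolved blocks will be estimated uniformly. The others will be estimated outside a small set, by a selection in the manner of Yatracos (1985). Put

$$\lambda_0:=\max\{\nu^{\beta/(2\beta+\ell)},\nu^{1/(2+s)}\},$$

and, for each block, $v:=\nu\lambda^{-2}\eta^{-s}$.

**Lemma 5.5.** *For each block with $\lambda\ge\lambda_0$, there is an estimate $\hat F$ such that, with probability at least $1-n^{-2}$,*

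$$\big|\{x\in\mathscr X_0:|\hat F(x)-Kr(x)|>C\lambda\}\big|\le2v.$$

**Proof** – Take an $\eta$-net $\mathscr N\subset\mathscr H$ with $\ln\#\mathscr N\le C\eta^{-s}\ln n$. For $h'\in\mathscr N$ and a grid point $x$, apply Lemma 5.3 to the shifts of $(h',x)$ with $\rho=\rho_1$. This gives a weight $w_{h',x}$ of volume $t^\ell$. Using the first half of the sample, put $F_{h'}(x):=\hat w_{h',x}$. Extend $F_{h'}$ to $\mathscr X_0$ by using the nearest grid point.

Write $r=g\circ h$, and fix $h^*\in\mathscr N$ within $\eta$ of $h$. The shifts of $h^*$ change $h$ by at most $2\eta$. It follows that

$$\Big|\int w_{h^*,x}\,r-Kr(x)\Big|\le C\lambda,$$

by Lemma 5.1 for a detail block and by the Lipschitz property of $g$ for a coarse one. Moreover, $\lambda^2t^\ell\ge\lambda^{2+\ell/\beta}\ge\nu$. By (5.2) and a union bound over the grid, for a large constant $M$ we have

$$\|F_{h^*}-Kr\|_\infty\le M\lambda\tag{5.6}$$

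with probability at least $1-n^{-3}$.

Let $\mathscr E$ consist of those sets $\{F_{h'}-F_{h''}>4M\lambda\}$, with $h',h''\in\mathscr N$, whose measure is at least $v$. For $E\in\mathscr E$, the mean of $Kr$ over $E$ equals $\int w_Er$, where

$$w_E(y):=|E|^{-1}\int_EK(y-x)\,\mathrm dx$$

is a weight of volume $v$. Compute $\hat w_E$ from the second half of the sample. We have $n\lambda^2v=\eta^{-s}\ln n$ and $\ln\#\mathscr E\le C\eta^{-s}\ln n$. If $M$ is large, then (5.2), applied conditionally on the first half, gives

$$\max_{E\in\mathscr E}\Big|\hat w_E-\int w_Er\Big|\le M\lambda$$

with probability at least $1-n^{-3}$.

Let $\hat F$ minimize $\max_{E\in\mathscr E}\big||E|^{-1}\int_EF-\hat w_E\big|$ over $F\in\{F_{h'}:h'\in\mathscr N\}$, an empty maximum being $0$. On the two events above, this criterion is at most $2M\lambda$ at $F_{h^*}$. The mean of $\hat F-F_{h^*}$ over any $E\in\mathscr E$ is then at most $4M\lambda$ in absolute value.

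Consequently, neither of the sets $\{\pm(\hat F-F_{h^*})>4M\lambda\}$ belongs to $\mathscr E$, so both have measure less than $v$. We conclude by (5.6). □

The estimate will be a member of $\mathscr F$ that is compatible with all these statistics, a principle familiar from Nemirovski (2000).

**Lemma 5.6.** *There is a data-dependent rule for accepting functions such that, for every $P\in\mathscr D$, the following hold with probability at least $1-1/n$.*

*(a) Every $f\in\mathscr F$ with $\|f-r\|_{\mathscr X}\le1/n$ is accepted.*

*(b) Every accepted $f\in\mathscr F$ satisfies $\|f-r\|_q\le C(\ln n)^2\nu^{\theta(\ell,s,q)}$ for all $q\in[2,\infty)$, and $\|f-r\|_\infty\le C\nu^{\theta(\ell,s,\infty)}$.*

**Proof** – *The rule.* For each grid point $x$, classify the maps in $\mathscr H$ by their derivatives at $x$ of order at most $k$, rounded down to multiples of $1/n$. Choose one representative in each of the at most $n^C$ classes.

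For each resolved detail block, each grid point and each pair of representatives, take the weight of Lemma 5.4 with $\rho=\eta^{1/\alpha}$. This is legitimate, because $\max(1/n,t^\alpha)\le\lambda\le\eta\le t\le\rho_1^\alpha$. For each resolved coarse block and each grid point $x$, take the weight $\phi_t(\cdot-x)$. We obtain at most $n^C$ weights, each having the volume of its block.

For a large constant $C_1$, accept $f$ if both of the following conditions hold:

- $|\int wf-\hat w|\le C_1\lambda$ for all these weights;
- $|\{x\in\mathscr X_0:|Kf(x)-\hat F(x)|>C_1\lambda\}|\le2v$ for all blocks with $\lambda\ge\lambda_0$.

By (5.2) and Lemma 5.5, with probability at least $1-1/n$ the function $r$ meets these conditions with $C_1/2$ in place of $C_1$. We work on this event. Since all levels are at least $1/n$, statement (a) follows.

Let $f\in\mathscr F$ be accepted, and put $\xi:=f-r$. Apply Lemma 5.4 with the representatives of the two reductions appearing in $f$ and $r$. Its error term is at most $C\lambda$. Since $K\xi$ is $C$-Lipschitz, we get

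$$\|K\xi\|_\infty\le C\lambda\qquad\text{for every resolved block},\tag{5.7}$$

the coarse case being immediate. The second condition gives

$$|\{x\in\mathscr X_0:|K\xi(x)|>2C_1\lambda\}|\le4v\qquad\text{for every block with }\lambda\ge\lambda_0.\tag{5.8}$$

*Finite $q$.* Write $\theta=\theta(\ell,s,q)$. We claim that every unresolved block with $\lambda\ge\lambda_0$ satisfies

$$\lambda^qv\le\nu^{q\theta}.\tag{5.9}$$

Define $u\in[0,1]$ by $t=\lambda^{(1-u)/\beta}$ for a detail block, and by $u=1$ for a coarse block. In both cases,

$$\eta=\lambda^{(1-u)/\beta+u},\qquad V\ge\lambda^{(1-u)D/\beta+up/\alpha}.$$

Set

$$\gamma_u:=(1-u)\Big(2+\frac D\beta\Big)+u\Big(2+\frac p\alpha\Big),\qquad z_u:=(1-u)\Big(q-2-\frac s\beta\Big)+u(q-2-s).$$

Then $\lambda^qv=\nu\lambda^{z_u}$, and $\lambda\le\nu^{1/\gamma_u}$ because the block is unresolved.

If $z_u\ge0$, it follows that $\lambda^qv\le\nu^{1+z_u/\gamma_u}$. The ratio $z_u/\gamma_u$ lies between its values at $u=0$ and $u=1$. At these endpoints, $(1+z_u/\gamma_u)/q$ equals the third and the fourth term of (1.4) respectively, so (5.9) holds.

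If $z_u<0$, then, since $z_u\ge q-2-s$,

$$\nu\lambda^{z_u}\le\nu\lambda_0^{z_u}\le\nu\lambda_0^{q-2-s}\le\lambda_0^q\le\nu^{q\theta}.$$

This proves (5.9).

Combining (5.5) with (5.7)–(5.9), we find $J=C\ln n$ such that, at every level $\lambda\ge\lambda_0$,

$$\lambda^q\,|\{x\in\mathscr X_0:|\xi(x)|>J\lambda\}|\le C(\ln n)\,\nu^{q\theta}.$$

Consecutive levels have ratio $2^\alpha$, the largest level is a constant, and $|\xi|\le2L$. Summing over levels gives

$$\|\xi\|_q^q\le(2^\alpha J)^q\big(2^p\lambda_0^q+C(\ln n)^2\nu^{q\theta}\big).$$

As $q\ge2$, this is the required bound.

*The case $q=\infty$.* Here $\theta=1/\max(\gamma_0,\gamma_1)$. Let $\epsilon$ be the smallest level that is at least $\nu^\theta$. All its blocks are resolved. By (5.5) and (5.7), it suffices to show that $\sum_t\|\psi_t\xi\|_\infty\le C\epsilon$, where $t$ ranges over the powers of $2$ in $[\epsilon^{1/\beta},\epsilon^{1/\alpha}]$.

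For such a $t$, let $\lambda(t)$ solve

$$\lambda^2t^\ell(\lambda t^{1-\beta})^{(p-\ell)/\alpha}=\nu.$$

Then $\lambda(t)\le\epsilon$. The smallest level that is at least $\max(\lambda(t),t^\alpha)$ does not exceed $\epsilon\le t^\beta$. Thus $\psi_t$ is a resolved block of that level, and (5.7) yields

$$\|\psi_t\xi\|_\infty\le C\big(\lambda(t)+t^\alpha+1/n\big).$$

The last two terms sum to at most $C\epsilon$. Finally, $\lambda(t)=\nu^{\alpha/(2\alpha+p-\ell)}t^\zeta$ for a fixed exponent $\zeta$. If $\zeta\ne0$, these numbers form a geometric sequence bounded by $\epsilon$. If $\zeta=0$, each of them is smaller than $\nu^{\alpha/(2\alpha+p)}\le\epsilon$ by a power of $\nu$. In both cases their sum is at most $C\epsilon$. □

**Proof of Theorem 3.1**

Fix a sequence that is dense in $\mathscr F$ for $\|\cdot\|_{\mathscr X}$. Let $\hat f$ be its first accepted term, or $0$ if there is none. On the event of Lemma 5.6, such a term exists and satisfies (b). The complementary event contributes at most $C/n$ to the squared risk. Since $\theta<1/2$, the theorem follows. □

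### 5.2 Proof of Theorem 3.2

The local perturbations below are in the spirit of Juditsky, Lepski and Tsybakov (2009). Let $\chi:\mathbb R^p\to[0,1]$ be smooth, equal to $1$ on $[-1/4,1/4]^p$ and supported in $(-1/2,1/2)^p$. Let $\bar\chi$ be an analogous function on $\mathbb R^\ell$. Write $\bar x:=(x_1,\dots,x_\ell)$, and let $e_1$ be the first basis vector.

Choose $c_1\in(0,1/8]$ with $c_1\sup\|\nabla\chi\|\le1/2$. For a small $b\in(0,1]$, put $h_0(x):=b(\bar x,0)$. We use maps of the form

$$h(x)=h_0(x)+bc_1\sum_i\eta_i\,\chi\Big(\frac{x-z_i}{\rho_i}\Big)e_1,\qquad0\le\eta_i\le\rho_i^\alpha\le1,\tag{5.10}$$

where the open cubes with centres $z_i$ and sides $\rho_i$ are disjoint.

The Hölder seminorm of a sum of functions with disjoint supports is at most twice the largest individual seminorm. Hence $\|h\|_{\mathscr C^\alpha}\le Cb$. Also $\|\mathrm dh-\mathrm dh_0\|\le b/2$. All these maps therefore belong to $\mathscr S_\ell$ once $b$ is small and $\kappa\le b/2$.

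*Proof of (i).* Let $\rho\le1$ be a power of $2$, let $\eta\in\{\rho^\alpha,\rho^{p/s}\}$, and let $N$ be the integer part of $\eta^{-s}$. Since $N\le\rho^{-p}$, we may select $N$ dyadic cubes of side $\rho$ in $[0,1]^p$. Consider the $2^N$ maps (5.10) built on these cubes with $\eta_i\in\{0,\eta\}$. Let $\mathscr H$ be the union of these families over all $(\rho,\eta)$.

The maps with $\eta<\varepsilon$ are within $\varepsilon$ of $h_0$, and there are at most $C\ln(e/\varepsilon)2^{\varepsilon^{-s}}$ others. Thus $H_\infty(\varepsilon,\mathscr H)\le C\varepsilon^{-s}$.

We apply Lemma B.1 to four families. Their parameters, up to constants, are as follows.

| Family | Varying part | $\lambda$ | $V$ | $N$ |
|---|---|---|---|---|
| 1 | link | $t^\beta$ | $t^\ell$ | $t^{-\ell}$ |
| 2 | map, $\eta=\rho^{p/s}$ | $\eta$ | $\eta^s$ | $\eta^{-s}$ |
| 3 | map, $\eta=\rho^\alpha$ | $\eta^\beta$ | $\eta^D$ | $\eta^{-s}$ |
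| 4 | map, $\eta=\rho^\alpha$ | $\eta$ | $\eta^{p/\alpha}$ | $\eta^{-s}$ |

In family 1, the map is $h_0$ and

$$g(bu)=ct^\beta\sum_z\omega_z\,\bar\chi\Big(\frac{\bar u-z}t\Big),\qquad\omega_z\in\{0,1\},$$

where $z$ ranges over the centres of the dyadic cubes of side $t$ in $[0,1]^\ell$. In families 2 and 4, the link is $g(u)=cu_1$. For these three families, the entries of the table are immediate.

In family 3, the link is

$$g(bu)=c\eta^\beta\sum_z\bar\chi\Big(\frac{\bar u-z}{c_1\eta}\Big),\tag{5.11}$$

where $z$ ranges over the centres of the dyadic cubes of side $\rho$ in $[0,1]^\ell$. It belongs to $\mathscr G$ for small $c$.

Let $f_i$ be the change in $g\circ h$ when $\eta_i$ goes from $0$ to $\eta$. Then $|f_i|\le c\eta^\beta$. Since $c_1\eta\le\rho/8$, the function $f_i$ is supported in the part of the $i$-th cube where $\max_{j\le\ell}|x_j-z_{i,j}|\le2c_1\eta$. Consider the points with

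$$\max_{j\le\ell}|x_j-z_{i,j}|\le c_1\eta/4,\qquad\max_{j>\ell}|x_j-z_{i,j}|\le\rho/4.$$

There the perturbation moves $h(x)$ from the top of a bump of $g$ to the outside of all bumps, so $|f_i|=c\eta^\beta$. Both sets have measure of order $\eta^\ell\rho^{p-\ell}=\eta^D$, as stated in the table.

In each family, choose the scale so that $n\lambda^2V\asymp1$. The lower bound $c\lambda(NV)^{1/q}$ of Lemma B.1 then gives the four terms of (1.4), in order.

For $q=\infty$, use families 3 and 4 with $n\lambda^2V\asymp\ln n$. As $s>0$, we have $\ln N\asymp\ln n$, and the second part of Lemma B.1 applies.

*Proof of (ii).* Let $h_1$ be the map (5.10) with

$$z_j:=e_1/j,\qquad\rho_j:=2^{-j},\qquad\eta_j:=\rho_j^\alpha,\qquad j\ge10.$$

The series and its derivatives up to order $k$ converge uniformly. This single map contains one perturbation at every scale, and the link will select one of them.

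The intervals $I_j$ with centre $1/j$ and half-length $1/(4j^2)$ are disjoint, and $\rho_j\le1/(8j^2)$. On the $j$-th cube, the first coordinates of $h_0/b$ and $h_1/b$ therefore lie in the middle half of $I_j$. If $g(bu)$ vanishes for $u_1\notin I_j$, it follows that $g\circ h_1-g\circ h_0$ is supported in the $j$-th cube. We apply Lemma B.1 with $N=1$ to two such links.

First take (5.11) with $\eta=\eta_j$ and the single centre $\bar z_j$, where $\eta_j\asymp n^{-1/(2\beta+D)}$. As for family 3, we obtain

$$\mathfrak R_{n,q}(\{h_0,h_1\})\ge c\,n^{-(\beta+D/q)/(2\beta+D)}.\tag{5.12}$$

Next, let $\varphi$ be smooth and supported in $[-1,1]$, with $\varphi(y)=y$ on $[-1/2,1/2]$. Take

$$g(bu)=cj^{-2\beta}\varphi\big(4j^2(u_1-1/j)\big),$$

which belongs to $\mathscr G$ for small $c$. Then $g\circ h_1-g\circ h_0$ is a constant multiple of $j^{2-2\beta}\eta_j\,\chi((x-z_j)/\rho_j)$. The choice $\rho_j\asymp n^{-1/(2\alpha+p)}$ gives the lower bound

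$$c\,(\ln n)^{2-2\beta}\,n^{-(\alpha+p/q)/(2\alpha+p)}.$$

Family 1 uses only $h_0$ and gives the first term of (1.4). When $s=0$, the second term is larger than the first and plays no role. □

### 5.3 Proof of Theorem 4.1

Construct the rule of Lemma 5.6 for each nonempty $\mathscr H_\ell$, and fix a dense sequence in the corresponding $\mathscr F_\ell$. Let $\hat d$ be the smallest $\ell$ such that some term of the $\ell$-th sequence is accepted by the rules of all indices $\ell,\dots,p$. Let $\hat f$ be the first such term. If there is no such $\ell$, put $\hat f:=0$.

We have $r\in\mathscr F_\ell$ for all $\ell\ge d$. The events of Lemma 5.6 for these indices hold simultaneously with probability at least $1-p/n$. On their intersection, (a) gives $\hat d\le d$. Hence $\hat f$ belongs to $\mathscr F_d$ and is accepted by the rule of index $d$, so (b) applies with $\ell=d$. The complementary event contributes at most $C/n$ to the squared risk. □

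### 5.4 Proof of Theorem 4.2

We first prove (3.2). Apply Lemma 5.3 to the shifts of the known map $h$, with $K=\phi_t$, $\rho=\rho_1$ and $t=\nu^{1/(2\beta+\ell)}$. These shifts preserve $r$. We thus get, at each grid point $x$, a weight of volume $t^\ell$ with $\int wr=\phi_tr(x)$.

Estimate $r$ by $\hat w$ at the nearest grid point, truncated to $[-L,L]$. Then (3.2) follows from (5.1), from (5.2) with $\lambda=t^\beta$, and from a union bound.

Now let $\mathscr H:=\{h_1,h_2\}$, where $h_1$ is the map of Section 5.2 and

$$h_2(x):=b(x_1,\dots,x_{\ell+1},0,\dots,0).$$

If $d=\ell$, then $r\in\mathscr G\circ h_1$. If $d=\ell+1$, then $r\in\mathscr G\circ h_2$. Statement (i) therefore follows from (3.2).

The link used for (5.12) depends only on the first $\ell$ coordinates, so $g\circ h_2=g\circ h_0$. The same two regression functions are thus available in $\mathscr G\circ\mathscr H$, and (5.12) holds for $\mathscr H$. Since $p-\ell>\alpha$ means that $D>\ell+1$, comparing exponents proves (ii). □

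## A Deviations of weighted averages

Let $w$ be a weight of volume $V$, and let $Z:=Yw(X)/\pi(X)$. Then $\mathbb EZ=\int wr$. By (2.1), for every integer $j\ge2$,

$$\mathbb E|Z|^j\le j!\,B\tau^{-j}\int|w|^j\pi^{1-j}\le j!\,(C/V)^{j-1}.$$

Bernstein's inequality gives

$$\mathbb P\Big(\Big|\hat w-\int wr\Big|>z\Big)\le2\exp\big(-cnV\min(z^2,z)\big).$$

For $z=M\lambda$ with $\lambda\le1\le M$, we have $\min(z^2,z)\ge M\lambda^2$. This proves (5.2).

## B Lower bounds from disjoint perturbations

**Lemma B.1.** *Suppose that $\mathscr G\circ\mathscr H$ contains $f_0+\sum_{i=1}^N\omega_if_i$ for all $\omega\in\{0,1\}^N$. Suppose that $f_1,\dots,f_N$ are bounded by $C\lambda$ and have disjoint supports of measure at most $CV$, and that each satisfies $|f_i|\ge c\lambda$ on a subset of $\mathscr X_0$ of measure at least $cV$.*

*If $n\lambda^2V\le C$, then $\mathfrak R_{n,q}(\mathscr H)\ge c'\lambda(NV)^{1/q}$ for all $q\in[2,\infty]$. If $n\lambda^2V\le C\ln(N+1)$, then $\mathfrak R_{n,\infty}(\mathscr H)\ge c'\lambda$.*

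**Proof** – We use the following form of Theorems 2.2 and 2.5 in Tsybakov (2009). Consider $M+1\ge2$ hypotheses at mutual distance at least $2\delta$, whose Kullback–Leibler divergences from the first are at most $\ln(M+1)/16$. Then every estimate errs by at least $\delta$, under one of the hypotheses, with probability bounded below by an absolute constant.

Let $T:=\tau^{-1}\ln B$. Multiply all the functions by a small constant $c_2$, so that they are bounded by $T/2$. They remain in $\mathscr G\circ\mathscr H$. For each of them, let $Y\in\{-T,T\}$ have that conditional mean. Then (2.1) holds. The divergence between the samples with regression functions $f$ and $f'$ is at most $Cn\int_{\mathscr X}(f-f')^2$.

If $N\ge8$, the Varshamov–Gilbert bound provides the zero word and at least $2^{N/8}$ other words, all at mutual Hamming distance at least $N/8$. The corresponding functions are $cc_2\lambda(NV)^{1/q}$ apart, and the divergences are at most $Cc_2^2N$. Taking $c_2$ small proves the first claim. If $N<8$, the two functions $f_0$ and $f_0+f_1$ suffice.

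For the second claim, use $f_0,f_0+f_1,\dots,f_0+f_N$. After scaling, these are $cc_2\lambda$ apart in the sup-norm, with divergences at most $Cc_2^2\ln(N+1)$. □
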